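\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Detecting possibly clustered change-points: Wild Tree Pruning and consistency below the $\log T$ barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best available consistency theorems for multiple change-point detection require the squared jump times the spacing $\delta$ to be at least of order $\log(T/\delta)$, where $T$ is the sample size. This is necessary for the least favourable arrangement of the change-points. We show that it is far from necessary for other arrangements, and find what replaces it. For every pattern of spacings of length at least two with $N\ge\log T$ change-points, the critical order is $\log N+\bar H$, where $\bar H$ is an explicit function of the pattern. One procedure attains this order for all patterns, without knowing the pattern or $N$. It prunes a randomly shifted dyadic tree, takes $O(T\log\log T)$ operations given a rough estimate of the noise level, and locates the change-points at the optimal rate. For example, it recovers a burst of $\log T$ unit jumps that are only $O(\log\log T)$ apart. For Gaussian noise we also give a noise estimator that remains valid when all but $O(\log T)$ time points are change-points.
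\end{abstract}

\section{Introduction}
\label{sec:intro}

Changes in a data sequence are often unevenly spread, with long quiet periods interrupted by bursts of activity. This article studies how the arrangement of the changes affects our ability to count and locate them. We work in the model
\begin{equation}
\label{eq:model}
X_t=f_t+\varepsilon_t,\qquad t=1,\ldots,T,\quad T\ge3,
\end{equation}
where $f$ is deterministic and the noise has level $\sigma$. The change-points $\eta_1<\cdots<\eta_N$ are the indices $t$ with $f_t\ne f_{t+1}$. With $\eta_0=0$ and $\eta_{N+1}=T$, write
\[
\ell_k=\eta_k-\eta_{k-1},\qquad \delta_k=\min(\ell_k,\ell_{k+1}),\qquad
\Delta_k=|f_{\eta_k+1}-f_{\eta_k}|,\qquad E_k=\Delta_k^2\delta_k/\sigma^2 .
\]
We call $E_k$ the \emph{energy} of $\eta_k$. We look for a method which
\begin{enumerate}
\item finds $N$ exactly, and every $\eta_k$ accurately, from energies as small as the arrangement at hand allows;
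\item needs little information about $\sigma$;
\item runs in nearly linear time.
\end{enumerate}

Our starting point is the WBS2.SDLL method of Fryzlewicz (2020a), a development of Wild Binary Segmentation (Fryzlewicz, 2014). It computes a solution path and then selects a model on it, using an estimate of $\sigma$ that need only be correct up to a constant factor. Theorem 3.2 of that paper assumes Gaussian noise, a bounded signal, spacings of order $T$ and energies that grow polynomially in $T$. It concludes that, with probability tending to one, $\hat N=N$ and the location errors are $O(\log T/\min_k\Delta_k^2)$. Cho and Kirch (2020) point out that these assumptions exclude frequent change-points, and the rejoinder (Fryzlewicz, 2020b) discusses a range of sublinear spacings. Cho and Fryzlewicz (2024) treat dependent noise, with linear spacings.

Other methods are consistent under weaker conditions. The condition $\min_k\Delta_k^2\min_k\delta_k\gtrsim\sigma^2\log T$ suffices in Baranowski et al.\ (2019), Wang et al.\ (2020) and Kov\'acs et al.\ (2023). Frick et al.\ (2014) reduce the logarithm to $\log(T/\min_k\delta_k)$, and Cho and Kirch (2022) work with the individual energies. In terms of rates, the strongest result we know of is that of Verzelen et al.\ (2023), which is also the closest to ours. They obtain consistency and optimal localisation when
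\begin{equation}
\label{eq:old}
E_k\gtrsim\log(T/\delta_k)\qquad\text{for all }k.
\end{equation}
Jang and Walther (2024) study the constants in conditions of this type.

A further class of methods controls the false discovery rate, so as to gain power when changes are frequent (Li et al., 2016; Davis and Walther, 2026). Their guarantees for finding all change-points do not lower the order in (\ref{eq:old}). Theorem 4.1 of Davis and Walther (2026), for instance, asks for energies of order $\log(T/N)+\log N$. Niu et al.\ (2016) pose the problem of finding necessary and sufficient conditions for full recovery.

Condition (\ref{eq:old}) is called optimal because it is needed for one short segment hidden in a long constant stretch (Chan and Walther, 2013). That example says little about other arrangements. Our main result, Theorem \ref{th:main}, replaces (\ref{eq:old}) by
\begin{equation}
\label{eq:new}
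E_k\gtrsim\log\min\{T/\delta_k,\ (N+1)\log T\}\quad\text{for all }k,
\qquad \sum_{k=i}^jE_k\gtrsim H(i,j)\quad\text{for all }i\le j.
\end{equation}
Here $H(i,j)$, defined in Section \ref{sec:H}, measures the freedom that $\eta_i,\ldots,\eta_j$ have once their neighbours are known. Condition (\ref{eq:old}) implies (\ref{eq:new}). On the other hand, (\ref{eq:new}) can hold with energies of order $\log\log T$ where (\ref{eq:old}) needs $\log T$. Theorem \ref{th:lower} gives lower bounds for each pattern of spacings separately.

The conclusion of Theorem 3.2 of Fryzlewicz (2020a) is thus obtained under (\ref{eq:new}), with the same requirement on the noise estimate. We use a different procedure, because WBS2.SDLL can fail under (\ref{eq:new}). Its ingredients have a long history. Optimal tree pruning is due to Breiman et al.\ (1984), and Donoho (1997) connects it with Haar coefficients. The random shift of a dyadic tree follows Arora (1998). Scale-dependent thresholds go back to D\"umbgen and Spokoiny (2001), and counting disjoint significant intervals appears in Jang and Walther (2024). Pooling neighbours to save a logarithm is familiar from block thresholding (Cai, 1999). Calibration that depends on segment lengths is used by Zhang and Siegmund (2007) and Li et al.\ (2016).

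Section \ref{sec:motiv} gives a motivating example and defines $H$. Section \ref{sec:method} presents the procedure, its consistency and the lower bounds. Section \ref{sec:sigma} treats the estimation of $\sigma$, and Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Motivation}
\label{sec:motiv}

\subsection{A burst of change-points}

The \texttt{burst} signal has $N=\lceil\log T\rceil$ change-points, spaced $\delta=\lceil C\log\log T\rceil$ apart, where $C$ is a constant. It is zero on its first and last segments, which have arbitrary lengths of at least $\delta$. On the remaining segments it takes the values $\sigma,-\sigma,\sigma,\ldots$ in turn. All its energies are of order $\log\log T$, so it is far from satisfying (\ref{eq:old}).

\begin{prop}
\label{prop:fail}
Let $f$ be the \texttt{burst} signal and let the noise be i.i.d.\ $N(0,\sigma^2)$. Suppose that for some $c>0$ the threshold of WBS2.SDLL is at least $(2+c)\sigma\log^{1/2}T$ with probability tending to one, as the proof of its consistency theorem requires. Then WBS2.SDLL returns $\hat N=0$ with probability tending to one, however many intervals it draws.
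\end{prop}

Nevertheless, this signal should be recoverable. Finding the burst means searching about $T$ positions, and its total energy exceeds $\log T$. Once it has been found, few positions remain to be searched. Condition (\ref{eq:old}) charges every change-point for a search that has to be done only once.

\subsection{The entropy of a run of change-points}
\label{sec:H}

Consider a run $\eta_i,\ldots,\eta_j$, with $\eta_{i-1}$ and $\eta_{j+1}$ held fixed. Suppose that the lengths $\ell_i,\ldots,\ell_{j+1}$ are known only in order of magnitude. Since their sum is fixed, the number of possible placements is roughly the product of all of them except the longest. Recovery means finding each $\eta_k$ to within a fraction of $\delta_k$. This suggests the following definition.

\begin{defin}
For $1\le i\le j\le N$, let
\[
H(i,j)=\log\frac{\ell_i\ell_{i+1}\cdots\ell_{j+1}}{\max(\ell_i,\ldots,\ell_{j+1})\;\delta_i\cdots\delta_j},
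\qquad \bar H=\max_{i\le j}\frac{H(i,j)}{j-i+1}.
\]
\end{defin}

\begin{prop}
\label{prop:H}
\begin{enumerate}
\item[(i)] $H(i,i)=0$, and $0\le H(i,j)\le\sum_{k=i}^j\log(T/\delta_k)$.
\item[(ii)] If $\ell_1\le\cdots\le\ell_p\ge\cdots\ge\ell_{N+1}$ for some $p$, then $\bar H=0$.
\item[(iii)] Call a segment a gap if it is longer than the shortest segment. If any two gaps have at least $n$ change-points between them, then $\bar H\le n^{-1}\log T$.
\end{enumerate}
\end{prop}

By (iii), the \texttt{burst} signal has $\bar H\le1$, and so does a signal made of any number of such bursts. A single segment of length $\delta$ in the middle of the data has $\bar H$ of order $\log(T/\delta)$.

\section{Wild Tree Pruning and first-drop model selection}
\label{sec:method}

The inputs are the data, an estimate $\hat\sigma>0$ of $\sigma$, and an error probability $\alpha\in(0,1)$. Put
\[
\kappa=\log(100/\alpha),\qquad \lambda_0=\kappa+\log\log T,\qquad \Lambda=\{\lambda_0,2\lambda_0,4\lambda_0,\ldots\}.
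\]
Wild Tree Pruning (WTP) produces one model for each \emph{level} $\lambda\in\Lambda$. A selection rule then chooses the level.

\subsection{The WTP solution path}

\subsubsection{Computation of the solution path}

Let $J$ satisfy $2^{J-1}\le T<2^J$. Draw $U$ uniformly from $\{0,\ldots,2^J-1\}$, independently of the data. Intervals below are intervals of integers. Starting from the root $[-U,\,2^{J+1}-1-U]$, which contains $[0,T]$, halve repeatedly until single points remain. The resulting intervals are the \emph{nodes}. There are fewer than $8T$ of them, and they have $J+2\le5\log T$ different sizes.

For a node $I=[a,a+g]$ of size $h=g+1$, define its \emph{core} and its \emph{window} by
\[
c(I)=[a-g,\,a+2g],\qquad w(I)=[a-7g,\,a+8g].
\]
Call $I$ \emph{regular} if $w(I)\subseteq[1,T-1]$. For regular $I$, set
\[
Z_I=\langle\psi_I,X\rangle=\frac1{\sqrt{2h}}\Big(\sum_{t=a-g}^{a}X_t-\sum_{t=a+g+1}^{a+2g+1}X_t\Big),
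\qquad R_I=\frac{Z_I^2}{300\,\hat\sigma^2}.
\]
For other nodes set $\psi_I=0$ and $R_I=0$. If $c(I)$ contains no change-point, then $\langle\psi_I,f\rangle=0$, and we call $I$ \emph{null}. The threshold of $I$ at level $\lambda$ is
\[
\tau_I(\lambda)=\min\{\lambda,\ \kappa+\log(T/h)\},
\]
which is positive since $h\le4T$. A \emph{tree} is a set of nodes that contains $\{0\}$, $\{T\}$ and all ancestors of its members. The model at level $\lambda$ is computed in three stages, with ties broken by any fixed rule.

\begin{enumerate}
\item (Pruning.) Find a tree $\hat{\mathcal T}(\lambda)$ that maximises
\begin{equation}
\label{eq:crit}
\sum_{I\in\mathcal T}\big[\{R_I-\tau_I(\lambda)\}_+-3\big].
\end{equation}
\item (Counting.) \emph{Mark} the nodes $I\in\hat{\mathcal T}(\lambda)$ with $R_I>\tau_I(\lambda)$. Choose a largest family of marked nodes with pairwise disjoint windows, and let $\hat N(\lambda)$ be its size.
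\item (Localisation.) For each chosen node $I$, with $w(I)=[l,r]$, return the only point of $I$ if $h=1$. Otherwise return
\begin{equation}
\label{eq:loc}
\arg\max_{b\in c(I)}|W(b)|,\qquad W(b)=\sum_{t=l+1}^bX_t-\frac{b-l}{r-l}\sum_{t=l+1}^rX_t.
\end{equation}
\end{enumerate}

In (\ref{eq:crit}), a node can be reached only by paying for the path that leads to it. Nearby change-points share most of that path, and so share its cost. The random shift makes it unlikely that two close change-points are separated high up in the tree.

\subsubsection{Theoretical properties of the solution path}

Fix $\theta\ge1$ and let $\Theta=\{\sigma\le\hat\sigma\le\theta\sigma\}$. The estimate $\hat\sigma$ may depend on the data in any way. Define
\[
t_k=\kappa+\log\min\{T/\delta_k,\ (N+1)\log T\},\qquad k=1,\ldots,N.
\]

\begin{assumption}
\label{ass}
\begin{enumerate}
\item[(a)] The $\varepsilon_t$ are independent, with $\mathbb Ee^{z\varepsilon_t}\le e^{z^2\sigma^2/2}$ for all real $z$.
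\item[(b)] With $C_0=10^6$, for all $1\le i\le j\le N$,
\[
\sum_{k=i}^jE_k\ \ge\ C_0\theta^2\Big\{\sum_{k=i}^jt_k+H(i,j)\Big\}.
\]
\end{enumerate}
\end{assumption}

Part (b) is the precise form of (\ref{eq:new}). It is empty if $N=0$. There is no further restriction on $N$, on the spacings or on the size of $f$.

\begin{theorem}
\label{th:path}
Let Assumption \ref{ass}(a) hold, and let $\lambda^\dagger$ be the smallest $\lambda\in\Lambda$ with $e^{\lambda-\lambda_0}\ge N+1$.
\begin{enumerate}
\item[(i)] The model at each level can be computed in $O(T)$ operations.
\item[(ii)] There is an event $\mathcal A$ with $P(\mathcal A^c)\le68e^{-\kappa}$ such that, on $\mathcal A\cap\Theta$, no null node is marked at level $\lambda^\dagger$. In particular, $\hat N(\lambda^\dagger)\le N$ there.
\item[(iii)] If Assumption \ref{ass}(b) also holds, there is an event $\mathcal B$ with $P(\mathcal B^c)\le12e^{-\kappa}$ such that, on $\mathcal B\cap\Theta$, we have $\hat N(\lambda)\ge N$ at every level $\lambda\le\lambda^\dagger$.
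\end{enumerate}
\end{theorem}

The path therefore contains a model of the correct size. Its level $\lambda^\dagger$ depends on $N$ and has to be estimated.

\subsection{First-drop model selection}

\subsubsection{Methodology}

By Theorem \ref{th:path}(ii), level $\lambda$ is high enough for a signal with about $e^{\lambda-\lambda_0}$ segments. We raise the level until the fitted number of segments first drops to this capacity:
\[
\hat\lambda=\min\{\lambda\in\Lambda:\ \hat N(\lambda)+1\le e^{\lambda-\lambda_0}\}.
\]
The output is $\hat N=\hat N(\hat\lambda)$, together with the locations $\hat\eta_1<\cdots<\hat\eta_{\hat N}$ found at that level. We call the whole procedure WTP.FD.

\subsubsection{Theoretical properties of first-drop model selection}

We say that an estimator \emph{recovers} $f$ on the event
\[
\mathcal E=\{\hat N=N\ \text{ and }\ |\hat\eta_k-\eta_k|<\delta_k/5\text{ for all }k\}.
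\]

\begin{theorem}
\label{th:main}
Let $X_t$ follow model (\ref{eq:model}) and let Assumption \ref{ass}(a) hold.
\begin{enumerate}
\item[(i)] Given $\hat\sigma$, WTP.FD takes $O(T\log\log T)$ operations on every input.
\item[(ii)] For every signal, $P(\hat N\le N)\ge1-\alpha-P(\Theta^c)$.
\item[(iii)] There are random variables $\xi_1,\ldots,\xi_N$ with $P(\xi_k>y)\le4e^{-y/200}$ for all $y\ge0$ such that, if Assumption \ref{ass}(b) holds,
\[
P\Big(\mathcal E\cap\big\{|\hat\eta_k-\eta_k|\le\sigma^2\xi_k/\Delta_k^2\text{ for all }k\big\}\Big)\ \ge\ 1-\alpha-P(\Theta^c).
\]
\end{enumerate}
\end{theorem}

We compare this with earlier results. The tail bound gives $\max_k\xi_k=O_P\{\log(N+1)\}$. This is the optimal localisation rate of Cho and Kirch (2022) and Verzelen et al.\ (2023), now obtained under a weaker condition.

Under the assumptions of Theorem 3.2 of Fryzlewicz (2020a), $N$ is bounded and Assumption \ref{ass} holds for large $T$ with $\alpha=1/T$. The noise estimate assumed there satisfies $\Theta$ after multiplication by a constant. Hence WTP.FD satisfies the conclusion of that theorem, with $O_P(1)$ in place of the factor $\log T$.

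By Proposition \ref{prop:H}(i), Assumption \ref{ass}(b) holds whenever $E_k\ge C_0\theta^2\{\kappa+2\log(T/\delta_k)\}$ for all $k$. Up to constants, Theorem \ref{th:main} thus covers every signal covered by (\ref{eq:old}).

For unimodal spacings, and for bursts of at least $\log T$ equally spaced change-points as in Proposition \ref{prop:H}(iii), energies of order $\log(N/\alpha)+\log\log T$ suffice, however small the spacings are. In particular, take $\alpha=1/\log T$ and let $C$ be large. If $P(\Theta)\to1$, then WTP.FD recovers the \texttt{burst} signal with probability tending to one.

\subsection{WTP.FD vs arbitrary estimators}

We now bound the performance of estimators that are told the pattern of spacings in advance. Fix positive integers $\ell=(\ell_1,\ldots,\ell_{N+1})$ with sum $T$, and positive numbers $q=(q_1,\ldots,q_N)$. Let $\mathcal F(\ell,q)$ consist of the signals $f$ with exactly $N$ change-points for which
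\[
\ell_k/2\le\ell_k(f)\le2\ell_k\quad(1\le k\le N+1),\qquad E_k(f)\ge q_k\quad(1\le k\le N).
\]
For i.i.d.\ $N(0,\sigma^2)$ noise, put
\[
p^*(\ell,q)=\sup\ \inf_{f\in\mathcal F(\ell,q)}P_f(\mathcal E).
\]
The supremum is over all estimators, which may be randomised and may use $\ell$, $q$ and $\sigma$. In the next two statements $\delta_k$, $H$ and $\bar H$ are computed from $\ell$.

\begin{theorem}
\label{th:lower}
For every $\ell$ and $q$:
\begin{enumerate}
\item[(i)] $\displaystyle p^*(\ell,q)\le\exp\Big(-\frac18\sum_{k:\,\delta_k\ge2}e^{-q_k/2}\Big)$;
\item[(ii)] if $i\le j$, $m=j-i+1$ and $H(i,j)>m\log(2m)$, then
\[
p^*(\ell,q)\le\frac{q_i+\cdots+q_j+\log2}{H(i,j)-m\log(2m)}.
\]
\end{enumerate}
\end{theorem}

Part (ii) shows that the term $H(i,j)$ in Assumption \ref{ass}(b) is needed, up to a constant, for every run whose entropy is large compared with $m\log(2m)$. For a common lower bound on the energies, the upper and lower bounds match. Let $q^*(\ell)$ be the infimum of the numbers $x$ with $p^*(\ell,(x,\ldots,x))\ge1/2$.

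\begin{corollary}
\label{cor}
For every $\ell$ with all $\ell_k\ge2$ and $N\ge\max(36,\log T)$,
\[
\tfrac15(\log N+\bar H)\ \le\ q^*(\ell)\ \le\ 5C_0(\log N+\bar H).
\]
The upper bound is attained for all such $\ell$ by WTP.FD with $\hat\sigma=\sigma$ and $\alpha=1/2$.
\end{corollary}

When $N$ is much smaller than $\log T$, the term $\log\log T$ in $t_k$ matters. An estimator that does not know the pattern cannot avoid it in general. By Proposition 1 of Verzelen et al.\ (2023, arXiv version), no test separates constant signals from all signals with $N=1$ and $E_1\ge\log\log T$ with error probabilities tending to zero. These signals have $\bar H=0$.

\section{Practicalities: estimating the noise level}
\label{sec:sigma}

Frequent changes make $\sigma$ hard to estimate (Fryzlewicz, 2020a; Kov\'acs et al., 2020). An estimator based on a fixed quantile of the absolute differences can be arbitrarily large once the proportion of differences free of jumps falls below that quantile. We instead look for the first scale at which the number of small differences stops growing linearly. Let
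\[
D_t=|X_{t+1}-X_t|/\sqrt2,\qquad n(s)=\#\{t<T:D_t\le s\},\qquad u=2+2\log(2T/\alpha).
\]
Let $\hat s$ be the smallest $s\in\{D_1,\ldots,D_{T-1}\}$ such that
\begin{equation}
\label{eq:stall}
n(s)\ge2u\qquad\text{and}\qquad n(300s)\le20\,n(s),
\end{equation}
or $\max_tD_t$ if there is none. Set $\hat\sigma=300\hat s$. This takes $O(T\log T)$ operations.

\begin{prop}
\label{prop:sigma}
Let the noise be i.i.d.\ $N(0,\sigma^2)$. If $N\le T-1-12u$ and $E_k\ge C_0t_k$ for all $k$, then $P(\sigma\le\hat\sigma\le300\sigma)\ge1-\alpha$.
\end{prop}

Consequently, for Gaussian noise of unknown variance and any $N\le T-1-12u$, Assumption \ref{ass}(b) with $\theta=300$ gives the conclusion of Theorem \ref{th:main}(iii) with probability at least $1-2\alpha$. The user then supplies only $\alpha$.

\section{Discussion}
\label{sec:disc}

The energy needed for recovery has two parts. Each change-point must pay a multiplicity cost, which is at most $\log N+\log\log T$ in order. The cost of searching for a run is $H(i,j)$, and the members of the run can pay it jointly.

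Our results concern orders of magnitude. The constants were chosen to keep the proofs short and are much too conservative for practical use, so we make no empirical claims. The guarantee of recovery requires all runs to satisfy Assumption \ref{ass}(b). Verzelen et al.\ (2023) also detect individual change-points satisfying (\ref{eq:old}) among undetectable ones, whereas in that situation we prove only that $\hat N\le N$. Finally, unlike the WBS2 path, ours is not a nested sequence containing models of every size.

\appendix
\section{Proofs}

{\bf Proof of Proposition \ref{prop:fail}.}
The partial sums of $f$ lie in $[0,\sigma\delta]$. Hence, for any interval $A$, $|\sum_Af_t|\le\sigma\min(\delta,|A|)\le\sigma(\delta|A|)^{1/2}$. Lemma 1 of Yao (1988) states that, for each $c'>0$,
\[
P\Big(\max_A|A|^{-1/2}\Big|\sum_A\varepsilon_t\Big|\le\sigma\{2(1+c')\log T\}^{1/2}\Big)\to1.
\]
Every CUSUM statistic has the form $\sqrt p\,Y-\sqrt{1-p}\,Y'$, where $Y$ and $Y'$ are normalised sums $|A|^{-1/2}\sum_AX_t$. So with probability tending to one, all CUSUMs are at most $\sigma\sqrt{2\delta}+2\sigma\{(1+c')\log T\}^{1/2}$ in absolute value. For small $c'$ and large $T$ this is below the threshold, in which case SDLL returns $\hat N=0$ by definition. \hfill$\square$

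\medskip\noindent
{\bf Proof of Proposition \ref{prop:H}.}
Let $k^*$ index a longest segment among $i,\ldots,j+1$. Pair segment $k$ with change-point $k$ if $k<k^*$, and with change-point $k-1$ if $k>k^*$. This is a bijection onto $\{i,\ldots,j\}$, and it gives
\[
H(i,j)=\sum_{k=i}^{k^*-1}\log\frac{\ell_k}{\delta_k}+\sum_{k=k^*+1}^{j+1}\log\frac{\ell_k}{\delta_{k-1}}.
\]
Each term lies between $0$ and $\log(T/\delta)$, where $\delta$ is its denominator. If $i=j$, the only term is zero. This proves (i). In (ii), take $k^*$ nearest to $p$; then every term vanishes. In (iii), only gaps other than $k^*$ contribute, each at most $\log T$. If there are $d\ge1$ such gaps, then $k^*$ is also a gap, so the run has at least $dn$ change-points. \hfill$\square$

\medskip
We will often use two consequences of $\delta_k\le T/2$ and $\sum_k\delta_k\le T$:
\begin{equation}
\label{eq:kraft}
t_k\ge5,\qquad \sum_{k=1}^Ne^{-t_k}\le e^{-\kappa}\sum_{k=1}^N\Big\{\frac{\delta_k}T+\frac1{N+1}\Big\}\le2e^{-\kappa}.
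\end{equation}
Write $R^0_I=\langle\psi_I,\varepsilon\rangle^2/(300\sigma^2)$. On $\Theta$, every null node has $R_I\le R_I^0$.

\begin{lemma}
\label{lem:mgf}
Conditionally on $U$, any fixed set $B$ of $m$ nodes satisfies $\mathbb E\exp(\sum_{I\in B}R_I^0)\le2^{m/2}$.
\end{lemma}

\noindent{\bf Proof.}
Take regular nodes $I,I'$ of sizes $h\le h'$. Then $|\langle\psi_I,\psi_{I'}\rangle|\le\|\psi_I\|_1\|\psi_{I'}\|_\infty=(h/h')^{1/2}$. Since $\psi_I$ sums to zero, the inner product vanishes unless one of the at most four change-points of $\psi_{I'}$ lies in $c(I)$.

An integer lies in at most three cores of nodes of a given size. So, given $I'$ and $h$, at most 12 nodes $I$ qualify. Also $c(I)$ has fewer than $3h'$ points, and each of the four change-points of $\psi_{I'}$ moves in steps of $h'$ as $I'$ varies. So, given $I$ and $h'$, at most 12 nodes $I'$ qualify. The absolute row sums of the Gram matrix are therefore at most $12\sum_{d\in\mathbb Z}2^{-|d|/2}<70$, and the same bound holds for its norm.

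Let $\gamma_I$ be independent standard normal variables, independent of the noise. By Assumption \ref{ass}(a),
\[
\mathbb E\exp\Big(\sum_BR_I^0\Big)
=\mathbb E\exp\frac{\langle\sum_B\gamma_I\psi_I,\varepsilon\rangle}{\sigma\sqrt{150}}
\le\mathbb E\exp\frac{70\sum_B\gamma_I^2}{300}
\le\big(\mathbb Ee^{\gamma_I^2/4}\big)^m=2^{m/2}.\qquad\square
\]

\medskip\noindent
{\bf Proof of Theorem \ref{th:path}.}

{\em Part (i).} All $Z_I$ are obtained from the partial sums of the data. Nodes that contain $0$ or $T$ belong to every tree. For the other nodes compute, from the leaves upwards,
\[
V(I)=\{R_I-\tau_I(\lambda)\}_+-3+\sum_{I'\text{ child of }I}V(I')_+ .
\]
Keeping such a node exactly when its parent is kept and $V(I)>0$ maximises (\ref{eq:crit}). A largest disjoint family of windows is found by the greedy scan in order of right end-points, after a bucket sort. The chosen windows are disjoint, so stage 3 is also linear in $T$.

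\medskip
{\em Part (ii).} Condition on $U$ and write $\lambda=\lambda^\dagger$. Then $e^{-\lambda}\le e^{-\kappa}/\{(N+1)\log T\}$. Let $\mathcal T^*$ consist of the nodes whose cores contain one of $\eta_0,\ldots,\eta_{N+1}$. The core of a node is contained in that of its parent, so $\mathcal T^*$ is a tree. All nodes outside it are null, and
\[
|\mathcal T^*|\le3(N+2)(J+2)\le30(N+1)\log T.
\]
A \emph{branch} is a connected set of nodes whose top node lies outside $\mathcal T^*$ and has its parent in $\mathcal T^*$. A branch is disjoint from $\mathcal T^*$. Let $\mathcal A$ be the event that
\begin{enumerate}
\item[(A1)] $R_I^0\le\kappa+\log(T/|I|)$ for every node $I$;
\item[(A2)] $R_I^0\le\lambda$ for every $I\in\mathcal T^*$;
\item[(A3)] $\sum_{I\in B}R_I^0<\lambda+3|B|$ for every branch $B$.
\end{enumerate}

There are at most $T/h$ regular nodes of size $h$, and $P(R_I^0>y)\le2e^{-150y}\le2e^{-2y}$. So (A1) fails with probability at most $2e^{-2\kappa}\sum_{h}h/T\le4e^{-2\kappa}\le e^{-\kappa}$, where the sum is over powers of two up to $T$. By Lemma \ref{lem:mgf}, (A2) fails with probability at most $\sqrt2\,|\mathcal T^*|e^{-\lambda}$. A branch has at most $2|\mathcal T^*|$ possible top nodes. The number of branches with a given top and $m$ nodes is at most the $m$th Catalan number, hence at most $4^m$. By Lemma \ref{lem:mgf}, (A3) fails with probability at most
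\[
2|\mathcal T^*|e^{-\lambda}\sum_{m\ge1}(4\sqrt2\,e^{-3})^m\le0.8\,|\mathcal T^*|e^{-\lambda}.
\]
Altogether, $P(\mathcal A^c)\le\{1+30(\sqrt2+0.8)\}e^{-\kappa}\le68e^{-\kappa}$.

Work on $\mathcal A\cap\Theta$. By (A1), any null node with $R_I>\tau_I(\lambda)$ has $\tau_I(\lambda)=\lambda$. Suppose that a null node is marked. By (A2) it lies outside $\mathcal T^*$. Take its highest ancestor outside $\mathcal T^*$, possibly the node itself. Let $B$ consist of this ancestor and all its descendants in $\hat{\mathcal T}(\lambda)$. Then $B$ is a branch, and $\hat{\mathcal T}(\lambda)\setminus B$ is a tree. By optimality, and because $B$ contains a marked node,
\[
3|B|\le\sum_{I\in B}\{R_I-\tau_I(\lambda)\}_+\le\sum_{I\in B}R_I^0-\lambda.
\]
This contradicts (A3). Every marked node therefore has a change-point in its core, and at most $N$ marked nodes can have disjoint windows.

\medskip
{\em Part (iii).} Assume $N\ge1$. For $1\le k\le N$, let $h_k$ be the largest power of two not exceeding $\max(1,\delta_k/16)$, so that $h_k>\delta_k/32$. Let $I_k$ be the node of size $h_k$ that contains $\eta_k$. All points of $w(I_k)$ are within $8(h_k-1)<\delta_k/2$ of $\eta_k$. Thus the $I_k$ are regular, their windows are disjoint, and
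\[
\langle\psi_{I_k},f\rangle^2=\Delta_k^2h_k/2\ge\sigma^2E_k/64 .
\]
Put $I_0=\{0\}$ and $I_{N+1}=\{T\}$, with $h_0=h_{N+1}=1$.

For $1\le k\le N+1$, let $2^{v_k}$ be the size of the smallest node that contains both $\eta_{k-1}$ and $\eta_k$, and put $G_k=v_k-\log_2\ell_k$. For an integer $v\ge0$, we have $v_k>v$ exactly when $(\eta_{k-1}+U,\eta_k+U]$ contains a multiple of $2^v$. This has probability at most $\ell_k2^{-v}$ if $v\le J$, and is impossible if $v>J$. Hence $P(G_k>y)\le2^{1-y}$ for $y\ge0$. Define
\[
\mathcal B=\bigcap_{k=1}^N\Big\{\max(G_k,G_{k+1})\le2t_k,\quad|\langle\psi_{I_k},\varepsilon\rangle|\le\sigma\sqrt{2t_k}\Big\}.
\]
By (\ref{eq:kraft}), $P(\mathcal B^c)\le\sum_k(4+2)e^{-t_k}\le12e^{-\kappa}$.

Work on $\mathcal B\cap\Theta$ and fix $\lambda\le\lambda^\dagger$. Assumption \ref{ass}(b) with $i=j$ gives $E_k\ge512t_k$, so $|Z_{I_k}|\ge\sigma\sqrt{E_k}/16$ and $R_{I_k}\ge E_k/(76800\,\theta^2)$. Consequently, for all $i\le j$,
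\begin{equation}
\label{eq:reward}
\sum_{k=i}^jR_{I_k}\ge13\Big\{\sum_{k=i}^jt_k+H(i,j)\Big\}.
\end{equation}
Since $\lambda^\dagger\le2\{\lambda_0+\log(N+1)\}$ and $\log32\le\kappa$, we also have $\tau_{I_k}(\lambda)\le2t_k$. In particular, $I_k$ is marked if it belongs to $\hat{\mathcal T}(\lambda)$. It remains to show that all the $I_k$ do.

Suppose not. Let $I_i,\ldots,I_j$ be a maximal run of consecutive nodes $I_k$ missing from $\hat{\mathcal T}(\lambda)$, so that $I_{i-1}$ and $I_{j+1}$ belong to it. Enlarge the tree by adding $I_i,\ldots,I_j$ and their ancestors, and let $M$ be the number of new nodes.

To bound $M$, start from $I_{i-1}$ and its ancestors, and add $I_i,\ldots,I_{j+1}$ with their ancestors from left to right. The $I_k$ are disjoint intervals in increasing order. So the nodes first added with $I_k$ are those containing it and having size less than $2^{v_k}$, and there are $v_k-\log_2h_k$ of them. Adding only $I_{j+1}$ and its ancestors would already bring in at least $\max_{i\le k\le j+1}v_k-\log_2h_{j+1}$ of the added nodes, and these belong to $\hat{\mathcal T}(\lambda)$. With $k^*$ indexing a longest segment among $i,\ldots,j+1$, it follows that
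\[
M\le\sum_{\substack{i\le k\le j+1\\k\ne k^*}}v_k-\sum_{k=i}^j\log_2h_k
\le\frac{H(i,j)}{\log2}+5(j-i+1)+\sum_{\substack{i\le k\le j+1\\k\ne k^*}}G_k .
\]
Pair each segment other than $k^*$ with an adjacent change-point, as in the proof of Proposition \ref{prop:H}. This bounds the last sum by $2\sum_{k=i}^jt_k$. As $t_k\ge5$, we obtain $M\le1.5H(i,j)+3\sum_{k=i}^jt_k$.

By (\ref{eq:reward}), the enlargement increases (\ref{eq:crit}) by at least
\[
\sum_{k=i}^j(R_{I_k}-2t_k)-3M\ \ge\ 2\sum_{k=i}^jt_k+8.5\,H(i,j)>0,
\]
which contradicts optimality. So $I_1,\ldots,I_N$ are all marked, and $\hat N(\lambda)\ge N$. \hfill$\square$

\medskip
For localisation, define
\[
S_k(t)=\sum_{s\le t}\varepsilon_s-\sum_{s\le\eta_k}\varepsilon_s,\qquad
\rho_k=\max_{0\le t\le T}\Big\{\frac{20|S_k(t)|}{\Delta_k}-|t-\eta_k|\Big\}\ge0,\qquad
\xi_k=\frac{\Delta_k^2\rho_k}{\sigma^2}.
\]

\begin{lemma}
\label{lem:loc}
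We have $P(\xi_k>y)\le4e^{-y/200}$. Moreover, let $I$ be any regular node whose core contains $\eta_k$ and whose window contains no other change-point. Then the point $\hat\eta$ returned for $I$ in stage 3 satisfies $|\hat\eta-\eta_k|\le\rho_k$.
\end{lemma}

\noindent{\bf Proof.}
Drop the index $k$, and let $z=\Delta/(10\sigma^2)$. For each sign, and as $t$ moves away from $\eta$ in either direction, $\exp[z\{\pm S(t)-\Delta|t-\eta|/20\}]$ is a non-negative supermartingale starting at one. If $\xi>y$, one of these four processes exceeds $e^{y/200}$. The maximal inequality gives the tail bound.

The second claim is deterministic. Let $I$ have size $g+1$. If $\rho\ge3g$, which includes the case $g=0$, the claim holds because both points lie in the core. So let $\rho<3g$. By symmetry, assume that $f$ decreases at $\eta$. Write $W=W^f+W^\varepsilon$ for the signal and noise parts of (\ref{eq:loc}).

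We have $r-l=15g$, and each point of the core is between $6g$ and $9g$ away from both $l$ and $r$. The function $W^f$ vanishes at $l$ and $r$ and peaks at $\eta$. It is linear on each side of $\eta$, with slopes of absolute value at least $0.4\Delta$. Hence, for $b\in c(I)$,
\[
W^f(b)\ge2.4g\Delta,\qquad W^f(\eta)-W^f(b)\ge0.4\Delta|b-\eta|.
\]
By definition, $|S(t)|\le\Delta(|t-\eta|+\rho)/20$, which is at most $0.6g\Delta$ on the window. Now $W^\varepsilon(b)$ equals $S(b)$ minus a convex combination of $S(l)$ and $S(r)$. So $|W^\varepsilon|\le1.2g\Delta$, and $W>0$ on the core. Also
\[
\frac{|S(r)-S(l)|}{r-l}\le\frac{\Delta(15g+2\rho)}{300g}\le0.07\Delta.
\]
With $d=|\hat\eta-\eta|$, we conclude that
\[
0\le W(\hat\eta)-W(\eta)\le-0.4\Delta d+0.05\Delta(d+\rho)+0.07\Delta d,
\]
and so $d\le\rho$. \hfill$\square$

\medskip\noindent
{\bf Proof of Theorem \ref{th:main}.}

{\em Part (i).} As $\hat N(\lambda)\le T-1$, the search stops by the first level that is at least $\lambda_0+\log T$. It visits $O(\log\log T)$ levels, each at cost $O(T)$.

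{\em Part (ii).} On $\mathcal A\cap\Theta$ we have $\hat N(\lambda^\dagger)+1\le N+1\le e^{\lambda^\dagger-\lambda_0}$, so $\hat\lambda\le\lambda^\dagger$. If $\hat\lambda=\lambda^\dagger$, then $\hat N\le N$. If $\hat\lambda<\lambda^\dagger$, then $\hat N+1\le e^{\hat\lambda-\lambda_0}<N+1$.

{\em Part (iii).} On $\mathcal A\cap\mathcal B\cap\Theta$, Theorem \ref{th:path}(iii) excludes the second case. Thus $\hat\lambda=\lambda^\dagger$ and $\hat N=N$. The $N$ chosen windows are disjoint, and each has a change-point in its core. So the $k$th window contains $\eta_k$ and no other change-point. Lemma \ref{lem:loc} gives $|\hat\eta_k-\eta_k|\le\sigma^2\xi_k/\Delta_k^2$.

By (\ref{eq:kraft}), all $\xi_k$ satisfy $\xi_k\le200t_k$ outside an event of probability at most $8e^{-\kappa}$. The location errors are then at most $200t_k\delta_k/E_k<\delta_k/5$. Finally, $(68+12+8)e^{-\kappa}\le\alpha$. \hfill$\square$

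\medskip\noindent
{\bf Proof of Theorem \ref{th:lower}.}
Here $\eta_k$ and $\delta_k$ refer to the pattern $\ell$. Both constructions change each segment length by at most half its value. So $\delta_k/2\le\delta_k(f)\le3\delta_k/2$, and recovery requires $|\hat\eta_k-\eta_k(f)|<0.3\delta_k$.

\medskip
{\em Part (i).} Split the indices with $\delta_k\ge2$ by parity, and let $K$ be the class with the larger value of $\sum e^{-q_k/2}$. Fix segment levels with jumps $\Delta_k=\sigma(2q_k/\delta_k)^{1/2}$. For $k\in K$, move the $k$th change-point to $\eta_k\pm\lfloor\delta_k/2\rfloor$, with independent uniform signs. Each segment has at most one moving end, so all these signals lie in $\mathcal F(\ell,q)$. The two positions are at least $2\delta_k/3$ apart, so recovery determines every sign.

The signs affect disjoint blocks of observations. The two versions of the $k$th block are at squared distance at most $2q_k\sigma^2$. The Bayes probability of finding all signs is therefore at most $\prod_{k\in K}\{1-\bar\Phi(\sqrt{q_k/2})\}$, where $\bar\Phi$ is the standard normal tail. The claim follows from the inequality $\bar\Phi(x)\ge e^{-x^2}/4$.

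\medskip
{\em Part (ii).} Let $k^*$ index a longest segment among $i,\ldots,j+1$. Shorten each of the other $m$ segments by an independent uniform integer in $[0,\ell_k/(2m)]$, and add the total to segment $k^*$. The vector $(\eta_i(f),\ldots,\eta_j(f))$ is then uniform on a set of at least $(2m)^{-m}\prod_{k\ne k^*}\ell_k$ points. The other change-points do not move.

On segment $k\in\{i,\ldots,j+1\}$, let $f$ equal
\[
(-1)^k\sigma\Big[\frac{q_{k-1}\mathbf 1\{k>i\}+q_k\mathbf 1\{k\le j\}}{\ell_k(f)}\Big]^{1/2}.
\]
On any other segment $k$, let $f$ equal $(-1)^k\sigma\max_sq_s^{1/2}$. As the signs alternate, each jump is at least as large as both adjacent absolute levels. Hence $E_k(f)\ge q_k$ for all $k$, and $f\in\mathcal F(\ell,q)$.

Let $f^0$ equal zero on $(\eta_{i-1},\eta_{j+1}]$ and equal $f$ elsewhere. It does not depend on the random lengths, and
\[
\mathrm{KL}(P_f,P_{f^0})=\|f-f^0\|^2/(2\sigma^2)=q_i+\cdots+q_j.
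\]
We now use Fano's argument. Let $p$ be the probability that a given estimator recovers the random signal $f$. Let $p_0$ be the probability of the same event when the data are drawn from $P_{f^0}$, independently of $f$. An open interval of length $0.6\delta_k$ contains at most $\delta_k$ integers. So a given output recovers at most $\delta_i\cdots\delta_j$ of the signals, and $p_0\le(2m)^me^{-H(i,j)}$. The data-processing inequality, applied to the indicator of recovery, gives $p\log(1/p_0)-\log2\le q_i+\cdots+q_j$. \hfill$\square$

\medskip\noindent
{\bf Proof of Corollary \ref{cor}.}
Suppose that $p^*(\ell,(x,\ldots,x))\ge1/2$. Theorem \ref{th:lower}(i) gives $Ne^{-x/2}\le8\log2<6$, so $x\ge2\log(N/6)\ge\log N$. Theorem \ref{th:lower}(ii) gives $H(i,j)\le m\log(2m)+2mx+2\log2$ for every run. Thus $\bar H\le2x+\log(8N)\le4x$, which proves the lower bound.

For $f\in\mathcal F(\ell,(x,\ldots,x))$, the entropy of a run of $m$ change-points exceeds that computed from $\ell$ by at most $(2m+2)\log2\le3m$. With $\alpha=1/2$ and $N\ge\max(36,\log T)$, we have $t_k+3\le\log\{200N(N+1)\}+3\le5\log N$. So Assumption \ref{ass}(b) holds with $\theta=1$ when $x\ge5C_0(\log N+\bar H)$, and Theorem \ref{th:main} applies. \hfill$\square$

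\medskip\noindent
{\bf Proof of Proposition \ref{prop:sigma}.}
Let $\nu(s)=\mathbb En(s)$, a continuous increasing function. The $D_t$ with $t$ of a given parity are independent. The Cauchy--Schwarz inequality therefore gives $\mathbb Ee^{zn(s)}\le\exp\{\nu(s)(e^{2z}-1)/2\}$. Taking $z=\pm1/2$ shows that each of the events $n(s)>2\nu(s)+y$ and $n(s)<\nu(s)/2-y$ has probability at most $e^{-y/2}$. Apply this with $y=u-2$ at the at most $T$ points of $[0,\infty]$ where $\nu$ is an integer, and use monotonicity between them. With probability at least $1-\alpha$,
\[
\nu(s)/2-u\le n(s)\le2\nu(s)+u\qquad\text{for all }s\ge0.
\]
We work on this event.

The density of $D_t$ on $[0,\infty)$ is proportional to $e^{-x^2/(2\sigma^2)}\cosh(\mu_tx/\sigma^2)$, where $\mu_t=(f_{t+1}-f_t)/\sqrt2$. The second factor is non-decreasing in $x$. So if $300s\le\sigma$, a change of variable gives $\nu(300s)\ge300e^{-1/2}\nu(s)\ge180\nu(s)$. If also $n(s)\ge2u$, then $\nu(s)\ge n(s)/4$, and
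\[
n(300s)\ge22.5\,n(s)-u>20\,n(s).
\]
Thus no $s\le\sigma/300$ satisfies (\ref{eq:stall}).

Let $L=T-1-N\ge12u$ be the number of indices $t<T$ that are not change-points. Then $\nu(\sigma)\ge0.68L$, so $n(\sigma)\ge0.34L-u\ge L/4\ge2u$. Each change-point with $\delta_k\ge2$ is immediately followed by such an index, so there are at most $L$ of these change-points. If $\delta_k=1$, then $|\mu_{\eta_k}|\ge\sigma(C_0t_k/2)^{1/2}$, and so $P(D_{\eta_k}\le300\sigma)\le e^{-t_k}$. By (\ref{eq:kraft}), $\nu(300\sigma)\le2L+1$. Therefore
\[
n(300\sigma)\le4L+2+u\le5L\le20\,n(\sigma).
\]
So (\ref{eq:stall}) holds at $s=\sigma$, and hence also at the largest $D_t$ not exceeding $\sigma$. It follows that $\sigma/300<\hat s\le\sigma$. \hfill$\square$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. {\em J. ACM} 45.

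Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. {\em J. R. Stat. Soc. B} 81.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). {\em Classification and Regression Trees}. Wadsworth.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. {\em Ann. Statist.} 27.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. {\em Statist. Sinica} 23.

Cho, H. and Fryzlewicz, P. (2024). Multiple change point detection under serial dependence: wild contrast maximisation and gappy Schwarz algorithm. {\em J. Time Series Anal.}; arXiv:2011.13884.

Cho, H. and Kirch, C. (2020). Discussion of Fryzlewicz (2020a). arXiv:2006.14273.

Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. {\em Ann. Inst. Statist. Math.} 74.

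Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. {\em Ann. Statist.} 25.

D\"umbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. {\em Ann. Statist.} 29.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. {\em J. R. Stat. Soc. B} 76.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. {\em Ann. Statist.} 42.

Fryzlewicz, P. (2020a). Detecting possibly frequent change-points: Wild Binary Segmentation 2 and steepest-drop model selection. {\em J. Korean Statist. Soc.} 49; arXiv:1812.06880.

Fryzlewicz, P. (2020b). Rejoinder to the discussion of Fryzlewicz (2020a). {\em J. Korean Statist. Soc.} 49.

Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. Preprint.

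Kov\'acs, S., B\"uhlmann, P., Li, H. and Munk, A. (2023). Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. {\em Biometrika} 110.

Kov\'acs, S., Li, H. and B\"uhlmann, P. (2020). Seeded intervals and noise level estimation in change point detection: a discussion of Fryzlewicz (2020). arXiv:2006.12806.

Li, H., Munk, A. and Sieling, H. (2016). FDR-control in multiscale change-point segmentation. {\em Electron. J. Stat.} 10.

Niu, Y. S., Hao, N. and Zhang, H. (2016). Multiple change-point detection: a selective overview. {\em Statist. Sci.} 31.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. {\em Ann. Statist.} 51; arXiv:2010.11470.

Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. {\em Electron. J. Stat.} 14.

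Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. {\em Statist. Probab. Lett.} 6.

Zhang, N. R. and Siegmund, D. O. (2007). A modified Bayes information criterion with applications to the analysis of comparative genomic hybridization data. {\em Biometrics} 63.

\endgroup
\end{document}
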